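\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ExpTime}{\textsc{ExpTime}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Arch}{\mathfrak{A}}
\newcommand{\TM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\last}{\mn{end}}
\newcommand{\tp}{\mn{top}}

\title{Iterated Forgetting in \ALC:\\ A Dichotomy for Networks of Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate networks of \ALC-TBoxes that import, possibly cyclically, each other's consequences over restricted signatures. Our main result classifies all import architectures by a decidable combinatorial condition. For a fixed architecture that satisfies it, iterated forgetting converges and can be compiled into a single TBox of polynomial size; subsumption is \ExpTime-complete and the existence of uniform interpolants is 2-\ExpTime-complete. For every other architecture, both problems are undecidable. If all TBoxes communicate over their common vocabularies, the condition says that, for each role name, the vocabularies containing it form an acyclic hypergraph. We also show that networks of three TBoxes define exactly the recursively enumerable \ALC-theories over finite signatures.
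\end{abstract}

\section{Introduction}

Ontologies formulated in a description logic (DL) are rarely written in isolation. An ontology of diseases, say, takes over what an anatomy ontology states about a few concept names and the role name $\mn{part\_of}$, leaving aside predicates that are irrelevant or confidential. The logical operation behind this is \emph{forgetting}: a TBox is replaced with its consequences over a signature $\Sigma$. A finite axiomatization of these consequences is a \emph{uniform $\Sigma$-interpolant}. For the DL \ALC, Lutz and Wolter \cite{LW} characterized uniform interpolants by bisimulations, proved that their existence is 2-\ExpTime-complete, and determined their size. Later work has varied the logic; see \cite{JKK} for a survey and \cite{JKW} for undecidability in the presence of nominals.

These results concern a single act of forgetting. The anatomy ontology, however, may have imports of its own, and one of them may come from the disease ontology. Every import then creates new consequences, these are exported again, and what an ontology knows is the limit of an iteration. We call such a system a \emph{network}. The graph that records who imports which signature from whom is its \emph{architecture}. If forgetting is to be the basis for re-use and hiding, one needs to know whether the iteration stops and whether one can reason about its limit. The union of the TBoxes is no substitute, since it has consequences that the imports never reveal.

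Neighbouring areas suggest a positive answer. Partition-based reasoning passes consequences along a tree, and removes cycles by enlarging the shared signatures \cite{AM}. Import-by-query algorithms access one hidden ontology through an oracle \cite{CM}. In distributed DLs, finitely many bridge rules give rise to a fixpoint semantics \cite{SBT}. In peer-to-peer data integration, transmitting only what a peer knows is the very device that makes cyclic networks decidable \cite{CDLR}. For finite relations, our iteration is the repeated application of semijoins, which always stops \cite{BFMY}. To the best of our knowledge, the cyclic exchange of \emph{all} \ALC-consequences over given signatures has not been analyzed.

The purpose of this paper is to determine (i)~for which architectures reasoning about iterated forgetting is decidable; (ii)~its complexity in these cases; and (iii)~its expressive power in general. For~(i), we divide all architectures into \emph{tame} and \emph{wild} ones by a decidable condition. Over every wild architecture, there is a fixed network with an undecidable subsumption problem, and the existence of uniform interpolants is undecidable as well. Two TBoxes can suffice, although their union is an ordinary \ALC-TBox. For~(ii), we show that over a fixed tame architecture, iterated forgetting reduces in polynomial time to forgetting once. The bounds of \cite{LW} thus extend to all tame architectures, many of which have cycles. For~(iii), we prove that every recursively enumerable (r.e.) \ALC-theory over a finite signature is defined by a network of three TBoxes.

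Several ingredients have precedents. Our undecidability proof uses a grid with a role as one dimension and copies of the vocabulary as the other, as in temporal DLs with rigid roles \cite{LWZ}. The difficulty is to find this grid in every wild architecture, in the presence of all its other imports, and to show that nothing else causes undecidability. Tameness is modelled on finite universal models of inclusion dependencies \cite{DNR,LMTU}. Classifications by architecture are familiar from distributed synthesis \cite{FS}. Result~(iii) is in the spirit of finite axiomatizability with additional predicates \cite{CV} and of simulation theorems in symbolic dynamics \cite{Ho}.

The appendix contains all proofs not given in the main text.

\section{Getting Started}
\label{sect:prelim}

\ALC-concepts are built from $\top$ and concept names using $\neg C$, $C\sqcap D$, and $\exists r.C$, with $r$ a role name. We use the standard semantics and the usual abbreviations, including $\to$ and $\leftrightarrow$. A \emph{theory} is a set of inclusions $C\sqsubseteq D$, and a \emph{TBox} is a finite theory. \ALC{} is compact, and deciding $\T\models C\sqsubseteq D$ for TBoxes $\T$ is \ExpTime-complete \cite{BHLS}.

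A \emph{signature} is a finite set of concept and role names, called \emph{symbols}. For a theory $\Theta$, let $\Theta|_\Sigma$ be the set of $\Sigma$-inclusions entailed by $\Theta$. A \emph{uniform $\Sigma$-interpolant} of $\Theta$ is a $\Sigma$-TBox equivalent to $\Theta|_\Sigma$.

\begin{theorem}[\cite{LW}]
\label{thm:lw}
The problem whether a given TBox $\T$ has a uniform $\Sigma$-interpolant, for a given $\Sigma\subseteq\mn{sig}(\T)$, is 2-\ExpTime-complete. If it has one, then it has one of at most triple exponential size. The TBox $\{A\sqsubseteq B,\ B\sqsubseteq\exists r.B\}$ has no uniform $\{A,r\}$-interpolant.
\end{theorem}

We now define our object of study.

\begin{definition}
An \emph{architecture} $\Arch=(V,E)$ consists of a finite non-empty set $V$ of \emph{peers} and a finite set $E$ of \emph{imports} $e=(v,\Sigma_e,u)$, where $v,u\in V$ and $\Sigma_e$ is a signature. We read $e$ as `$v$ imports $\Sigma_e$ from $u$'. A \emph{network} over $\Arch$ assigns a TBox $\T_v$ to each peer $v$. Set
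\[
\T_v^0=\T_v,\qquad
\T_v^{n+1}=\T_v\cup\bigcup_{(v,\Sigma,u)\in E}\T_u^n|_\Sigma,\qquad
\T_v^\infty=\bigcup_{n\ge0}\T_v^n .
\]
The network \emph{converges after $n$ rounds} if $\T_v^n$ is equivalent to $\T_v^\infty$ for all $v$.
\end{definition}

The TBoxes may use any symbols. A symbol that occurs in no import to or from $v$ is private to $v$ and can be renamed there. The theories $\T_v^n$ grow with $n$, and compactness gives $\T_u^\infty|_\Sigma\subseteq\T_v^\infty$ for all $(v,\Sigma,u)\in E$.

We consider two problems over a fixed $\Arch$. In both, the input includes a network and a peer $o$. \emph{Subsumption} asks whether $\T_o^\infty$ entails a given inclusion. \emph{Interpolant existence} asks whether $\T_o^\infty$ has a uniform interpolant for a given signature. By compactness, every consequence of $\T_o^\infty$ is obtained by finitely many transmissions of single inclusions. Thus, subsumption is r.e., and nothing depends on infinite messages.

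A \emph{$\Sigma$-bisimulation} is a relation between two interpretations such that related elements satisfy the same concept names from $\Sigma$ and, for $r\in\Sigma$, each $r$-successor of either element is related to an $r$-successor of the other. We write $d\sim_\Sigma d'$ if some $\Sigma$-bisimulation relates $d$ and $d'$. Such elements satisfy the same $\Sigma$-concepts. A \emph{distributed model} of a network is a family of possibly empty models $\I_v$ of $\T_v$ such that, for all $(v,\Sigma,u)\in E$, every element of $\I_v$ is $\Sigma$-bisimilar to an element of $\I_u$.

\begin{lemma}
\label{lem:dist}
In every distributed model, $\I_v\models\T_v^\infty$. Conversely, if $C$ is satisfiable w.r.t.\ $\T_v^\infty$, then $C^{\I_v}\neq\emptyset$ in some distributed model.
\end{lemma}

\begin{example}
\label{ex:two}
Take the imports $(1,\{r,A\},2)$ and $(2,\{r,B\},1)$, with $\T_1=\{A\equiv B\}$ and $\T_2=\{A\sqsubseteq\exists r.B\}$. Peer~1 learns $A\sqsubseteq\exists r.\top$ and returns $B\sqsubseteq\exists r.\top$. It then learns $A\sqsubseteq\exists r.\exists r.\top$, and so on.

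It never learns $A\sqsubseteq\exists r.A$, which follows from $\T_1\cup\T_2$. To see this, let $\I_1$ and $\I_2$ consist of one infinite $r$-path for each $i\ge0$. On the $i$-th path, $A$ holds only at position $i$, while $B$ holds only at position $i$ in $\I_1$ and only at position $i+1$ in $\I_2$. This is a distributed model.
\end{example}

\section{Characterizing Decidable Architectures}
\label{sect:charact}

An element of a distributed model needs a bisimilar partner for each import, these partners need partners in turn, and so on. Our condition asks whether this process can be closed off by using partners more than once.

A \emph{walk from $v_0$} is a sequence of imports $w=(v_0,\Sigma_1,v_1)\cdots(v_{n-1},\Sigma_n,v_n)$, and $\last(w)=v_n$. The walks from $v$ form a tree whose root is the empty walk $\eps_v$. For a signature $S$, let $E_S=\{e\in E\mid S\subseteq\Sigma_e\}$. An \emph{$S$-walk} is a walk over $E_S$, and $\tp_S(w)$ is obtained from $w$ by removing the longest suffix that is an $S$-walk. For walks from the same peer, set
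\[
w\approx_S w'\quad\text{iff}\quad\tp_S(w)=\tp_S(w').
\]
Equivalently, all imports on the tree path between $w$ and $w'$ contain $S$. Omitting braces around single symbols, we thus have $w\approx_S w'$ iff $w\approx_a w'$ for all $a\in S$. Intuitively, $w\approx_S w'$ guarantees that the partners reached along $w$ and $w'$ are $S$-bisimilar.

\begin{definition}
Let $F\subseteq E$. An \emph{$F$-support} of a peer $v$ is a set $W$ of walks over $F$ from $v$ such that
\begin{enumerate}
\item $\eps_v\in W$;
\item for all $w\in W$ and $e=(\last(w),\Sigma,u)\in F$, there is a $w'\in W$ with $\last(w')=u$ and $w\approx_\Sigma w'$, called a \emph{witness} for $w$ and $e$.
\end{enumerate}
The set $F$ is \emph{bounded} if every peer has a finite $F$-support. An architecture is \emph{tame} if $E_r$ is bounded for every role name $r$, and \emph{wild} otherwise.
\end{definition}

Supports are not required to be closed under prefixes.

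\begin{example}
\label{ex:arch}
(i) Architectures without cycles are tame, as they have finitely many walks.

(ii) The imports $e=(1,\Sigma,2)$ and $f=(2,\Sigma,1)$ form a tame architecture. The set $\{\eps_1,e\}$ is an $E$-support of peer~1, and symmetrically for peer~2.

(iii) The architecture of Example~\ref{ex:two} is wild. If $e$ can follow a walk $w$, then $\tp_{\Sigma_e}(w)=w$, so every witness properly extends $w$.

(iv) A directed triangle whose imports carry the role names $\{r,s\}$, $\{s,t\}$, and $\{t,r\}$, together with any concept names, is tame.
\end{example}

The following is our main result.

\begin{theorem}
\label{thm:main}
Let $\Arch$ be a fixed architecture.
\begin{enumerate}
\item If $\Arch$ is tame, then subsumption over $\Arch$ is \ExpTime-complete and interpolant existence is 2-\ExpTime-complete. Uniform interpolants that exist can be chosen of at most triple exponential size. Every network converges after at most exponentially many rounds.
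\item If $\Arch$ is wild, then both problems are undecidable. Moreover, there are a network over $\Arch$ and a peer $o$ such that the set of consequences of $\T_o^\infty$ is r.e.-complete. This network does not converge after any finite number of rounds.
\end{enumerate}
\end{theorem}

An important special case arises when each peer $v$ has a public vocabulary $\Sigma_v$ and any two peers communicate over the symbols they share. The architecture \emph{induced} by $(\Sigma_v)_{v\in V}$ has the imports $(v,\Sigma_v\cap\Sigma_u,u)$ for all $v\neq u$. A family of signatures is \emph{acyclic} if its members can be arranged in a tree in which, for each symbol, the members containing it are connected \cite{BFMY}.

\begin{theorem}
\label{thm:tame}
It is decidable whether an architecture is tame. The architecture induced by $(\Sigma_v)_{v\in V}$ is tame iff, for every role name $r$, the family of all $\Sigma_v$ with $r\in\Sigma_v$ is acyclic.
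\end{theorem}

For example, the vocabularies $\{r,A,B\}$, $\{r,B,C\}$, $\{r,C,A\}$ induce a wild architecture. It becomes tame if one peer makes $r$ private. It also becomes tame if a fourth peer with vocabulary $\{r,A,B,C\}$ joins. Decidability can thus be restored both by sharing less and by sharing more.

Both parts of Theorem~\ref{thm:main} rest on one lemma, which merges finite supports for individual symbols into a single, possibly infinite support. Call a walk \emph{$(Y,K)$-sparse} if no symbol from $Y$ occurs in more than $K$ consecutive imports of it.

\begin{lemma}
\label{lem:sparse}
Let $F\subseteq E$, and let $Y$ be a signature such that $F\cap E_a$ is bounded for all $a\in Y$. Then there are a $K\ge1$ and $F$-supports $W_v$ of all peers $v$ such that
\begin{enumerate}
\item all walks in $W_v$ are $(Y,K)$-sparse;
\item $ww'\in W_v$ implies $w'\in W_{\last(w)}$.
\end{enumerate}
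\end{lemma}

\section{Compiling Networks / Complexity}
\label{sect:tame}

Fix a tame architecture, and take $K$ and $(W_v)_{v\in V}$ from Lemma~\ref{lem:sparse}, applied to $F=E$ and the set $Y$ of role names in $\Arch$. Call a walk \emph{short} if its length is at most $K$. We translate a network into one TBox $\T^*$. An element of a model of $\T^*$ describes an element of a distributed model together with its partners along all short walks. Partners that share a role must choose their successors jointly. By sparseness, it is enough to enforce this along short walks.

Let a network and a peer $o$ be given, and let $\Gamma$ be a signature that contains all symbols of $\Arch$ and of the TBoxes. Let $\mn{cl}$ consist of the concept names in $\Gamma$ and all subconcepts that occur in the TBoxes. To each peer $v$ belong the following symbols:
\begin{itemize}
\item concept names $P_v$ and $[w,C]$, for all short walks $w$ from $v$ and all $C\in\mn{cl}$;
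\item role names $r_v$, for all role names $r\in\Gamma$, and $s_e$, for all imports $e=(v,\Sigma,u)$.
\end{itemize}
These symbols are fresh, except that $r_o$ is $r$ and $[\eps_o,A]$ is $A$ for concept names $A\in\Gamma$. The TBox $\T^*$ consists of $\top\sqsubseteq P_o$ and the inclusions $P_v\sqsubseteq G$, for all peers $v$ and the following concepts $G$:
\begin{enumerate}
\item[(A1)] $[\eps_v,C]\to[\eps_v,D]$ for all $C\sqsubseteq D\in\T_v$ and, as far as the concepts are in $\mn{cl}$,
\[
[\eps_v,\top],\qquad [\eps_v,\neg C]\leftrightarrow\neg[\eps_v,C],\qquad
[\eps_v,C\sqcap D]\leftrightarrow([\eps_v,C]\sqcap[\eps_v,D]);
\]
\item[(A2)] $\forall r_v.P_v$ for all $r\in\Gamma$ and, for all $\exists r.C\in\mn{cl}$ and short $r$-walks $w$ from $v$,
\[
[w,\exists r.C]\leftrightarrow\exists r_v.[w,C];
\]
\item[(A3)] for each import $e=(v,\Sigma,u)$: the concept $\exists s_e.P_u$, the concepts $[\eps_v,A]\leftrightarrow[e,A]$ for all concept names $A\in\Sigma$ and, for all short walks $ew$ and $C\in\mn{cl}$,
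\[
[ew,C]\to\forall s_e.[w,C],\qquad \neg[ew,C]\to\forall s_e.\neg[w,C].
\]
\end{enumerate}
The number of short walks depends only on $\Arch$, so $\T^*$ is computable in polynomial time.

\begin{theorem}
\label{thm:compile}
For a fixed tame architecture, $\T^*|_\Gamma=\T_o^\infty|_\Gamma$. Moreover, the network converges after a number of rounds that is at most exponential in its size.
\end{theorem}

Part~1 of Theorem~\ref{thm:main} follows. For the upper bounds, include the symbols of the given inclusion or signature in $\Gamma$, and apply standard reasoning and Theorem~\ref{thm:lw} to $\T^*$. For the lower bounds, give the same TBox $\T$ to all peers. Then every $\T_v^\infty$ is equivalent to $\T$.

\section{Undecidability / Expressive Power}
\label{sect:wild}

We outline the proof of Part~2 of Theorem~\ref{thm:main}. Let $E_r$ be unbounded, and choose a maximal signature $S\ni r$ such that $E_S$ is unbounded. Some peer $o$ then has no finite support for the imports whose signature properly contains $S$. By maximality, Lemma~\ref{lem:sparse} applies to the symbols outside of $S$. Thus, $o$ has a support in which none of these symbols is passed on more than $K$ times in a row.

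Along an infinite $r$-path, each such symbol spells out a word. In the partner reached by a walk $w$, we let the word of the symbol $a$ encode the walk $\tp_a(w)$ and the configuration of a Turing machine at time $|\tp_a(w)|$. The configurations that one peer sees are at most $K$ steps apart, so its TBox can compare them. If the machine halts, only finitely many walks can be encoded, and a distributed model would yield a finite support. If it runs forever, the sparse support yields a distributed model. The symbols in $S$ act as switches that disable all remaining imports.

By Theorem~\ref{thm:compile}, tame networks define no more theories than forgetting in a single TBox does. Unrestricted networks define all theories that any effective mechanism can.

\begin{theorem}
\label{thm:re}
Let $\Sigma$ be a finite signature and $\Theta$ a set of $\Sigma$-inclusions with $\Theta=\Theta|_\Sigma$. Then $\Theta=\T_o^\infty|_\Sigma$ for some network and peer $o$ iff $\Theta$ is r.e. Three peers and three imports suffice.
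\end{theorem}

In the proof, the $i$-th partner of an element stores the truth value of the $i$-th $\Sigma$-concept. The sequence of partners serves as the tape of a Turing machine that searches for a violation of $\Theta$, and time runs along an auxiliary role.

\section{Conclusions}

For \ALC, we have determined the architectures over which forgetting can be iterated. Convergence of all networks, decidability of subsumption, and decidability of interpolant existence are each equivalent to tameness. Since tameness does not refer to the TBoxes, it can be checked without disclosing any axioms, and it is preserved when the TBoxes are edited.

Our complexity bounds are for fixed architectures. We have not determined the complexity when the architecture is part of the input, nor that of deciding tameness. It is also open where the boundary lies for other DLs. With inverse roles, successors constrain their predecessors, and the compilation would have to be refined. A universal role is implicitly shared by all imports, and may change the condition itself.

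\appendix

\section{Proofs for Section~\ref{sect:prelim}}

Fix a signature $\Gamma$ that contains all symbols under consideration. The \emph{canonical interpretation} $\U$ has the maximal satisfiable sets of $\Gamma$-concepts as its elements. We have $d\in A^\U$ iff $A\in d$, and $(d,d')\in r^\U$ iff $\exists r.C\in d$ for all $C\in d'$. We use two standard facts \cite{BRV}. First, $d\in C^\U$ iff $C\in d$. Second, $\U$ is modally saturated, so for $\Sigma\subseteq\Gamma$, elements that contain the same $\Sigma$-concepts are $\Sigma$-bisimilar. For a theory $\Theta$ over $\Gamma$, let $X(\Theta)$ be the set of elements of $\U$ that are realized in some model of $\Theta$.

\begin{lemma}
\label{lem:can}
(a) $X(\Theta)$ is closed under successors, and the restriction of $\U$ to it is a model of $\Theta$.

(b) If $\Theta\models\Theta'|_\Sigma$, then every $d\in X(\Theta)$ is $\Sigma$-bisimilar to some $d'\in X(\Theta')$.
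\end{lemma}

\begin{proof}
(a) Let $d'$ be an $r$-successor of $d\in X(\Theta)$. Every $C\in d'$ is satisfiable w.r.t.\ $\Theta$, since $\exists r.C\in d$. As $d'$ is closed under conjunction, compactness gives $d'\in X(\Theta)$. The second statement follows, since each $d\in X(\Theta)$ contains $C\to D$ for all $C\sqsubseteq D\in\Theta$.

(b) Every $\Sigma$-concept $C\in d$ is satisfiable w.r.t.\ $\Theta'$, since otherwise $\Theta\models C\sqsubseteq\bot$. By compactness, some $d'\in X(\Theta')$ contains all of them. Then $d$ and $d'$ contain the same $\Sigma$-concepts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
In a distributed model, invariance under bisimulation and induction on $n$ give $\I_v\models\T_v^n$ for all $v$. Conversely, by Lemma~\ref{lem:can}, the restrictions of $\U$ to the sets $X(\T_v^\infty)$ form a distributed model. Its component for $v$ realizes every $\Gamma$-concept that is satisfiable w.r.t.\ $\T_v^\infty$.
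\end{proof}

\section{Proofs for Section~\ref{sect:charact}}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Only role names that occur in $\Arch$ need to be checked. The set of walks from $v$, their ends, and the relations $\approx_S$ are definable in monadic second-order logic over the tree $E^*$. So is the existence of a finite $E_r$-support of $v$. The monadic second-order theory of this tree is decidable \cite{Ra}.

Now consider an induced architecture and a role name $r$, and let $V_r=\{v\mid r\in\Sigma_v\}$. Then $E_r$ consists of the imports between peers in $V_r$, and $\{\eps_v\}$ is an $E_r$-support of every $v\notin V_r$.

Assume that $(\Sigma_v)_{v\in V_r}$ is acyclic. Root a witnessing tree at $v\in V_r$, and let $W$ contain, for each $u\in V_r$, the walk from $v$ down to $u$. All peers on the tree path between $u$ and $u'$ contain $\Sigma_u\cap\Sigma_{u'}$, and hence so do the imports on it. Thus, $W$ is a finite $E_r$-support.

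Assume that the family is not acyclic. Repeatedly delete a symbol that occurs in only one member, or a member that is contained in another. This deletes all symbols iff the family is acyclic \cite{BFMY}. We are thus left with a signature $Y\neq\emptyset$ and a set $V'\subseteq V_r$ such that
\begin{itemize}
\item the sets $\Sigma_u\cap Y$ with $u\in V'$ are distinct, and are the maximal sets among all $\Sigma_v\cap Y$ with $v\in V_r$;
\item every symbol in $Y$ occurs in at least two of them.
\end{itemize}
Suppose that some peer in $V'$ has a finite $E_r$-support $W$. Choose $w\in W$ with $\last(w)\in V'$ and $a\in\Sigma_{\last(w)}\cap Y$ such that $z=\tp_a(w)$ is as long as possible. Choose $u\in V'\setminus\{\last(w)\}$ with $a\in\Sigma_u$, and a witness $w'$ for $w$ and the import from $u$. Then $\tp_a(w')=z$.

For each $b\in\Sigma_{\last(w)}\cap Y$, the walk $\tp_b(w)$ is not longer than $z$. So the part of $w$ after $z$ is a $b$-walk, and $b\in\Sigma_{\last(z)}$. The same argument applies to $w'$ and all $b\in\Sigma_u\cap Y$. Hence, $\Sigma_{\last(z)}\cap Y$ contains two distinct maximal sets, a contradiction.
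\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
For $a\in Y$ and $u\in V$, fix a finite $(F\cap E_a)$-support $U_{a,u}$ of $u$. Let $K_0\ge1$ bound the length of the walks in these sets, and put $K=(|Y|+1)K_0$.

A \emph{plan} is a rooted tree whose vertices are labelled with peers and whose edges are labelled with imports from $F$. An edge labelled $(u,\Sigma,u')$ leads from a vertex labelled $u$ to a child labelled $u'$. Some vertices are \emph{active}. Two vertices are \emph{$S$-connected} if all imports on the path between them contain $S$; this is an equivalence relation. A \emph{witness} for a vertex $x$ labelled $u$ and an import $(u,\Sigma,u')$ is an active vertex labelled $u'$ that is $\Sigma$-connected to $x$.

\smallskip\noindent\emph{Construction.}
Fix $v$, and start with a single active vertex labelled $v$. We extend the plan in infinitely many phases, whose kinds run cyclically through $Y\cup\{*\}$. In a $*$-phase, whenever an active vertex of the current plan lacks a witness for some $e\in F$ with $\Sigma_e\cap Y=\emptyset$, we give it a new active $e$-child.

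For $a\in Y$, an $a$-phase proceeds as follows. Let $\Pi$ be the plan at its start. For each active $x$ in $\Pi$, labelled $u$ say, define a map $\varphi_x$ on the prefixes of walks in $U_{a,u}$. Put $\varphi_x(\eps_u)=x$. If $\varphi_x(w)$ lies in $\Pi$ and has a witness for $e$ in $\Pi$, let $\varphi_x(we)$ be such a witness. Otherwise, let it be a new $e$-child of $\varphi_x(w)$. Finally, declare all vertices in $\varphi_x(U_{a,u})$ active.

All values of $\varphi_x$ that lie in $\Pi$ were already active. So whether a vertex is active is settled in the phase that creates it. Moreover, $\varphi_x(w)$ and $\varphi_x(we)$ are $\Sigma_e$-connected. Hence, $w\approx_S w'$ implies that $\varphi_x(w)$ and $\varphi_x(w')$ are $S$-connected, and $\varphi_x$ maps witnesses to witnesses. This shows:
\begin{equation}
\text{after an $a$-phase, no active vertex lacks a witness for an import in $F\cap E_a$.}
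\label{eq:phase}
\end{equation}
In the limit, no active vertex lacks any witness. The walks that lead from the root to active vertices thus form an $F$-support $M_v$ of $v$.

\smallskip\noindent\emph{Point 1.}
Take a downward path in the limit plan all of whose imports contain some fixed $a\in Y$. It splits into segments created in phases $p_1<\dots<p_m$, each of length at most $K_0$. For $j\ge2$, the first edge of the $j$-th segment is attached to an active vertex that was created in phase $p_{j-1}$. At the start of phase $p_j$, this vertex still lacked a witness for an import in $F\cap E_a$. By~\eqref{eq:phase}, none of $p_{j-1},\dots,p_j-1$ is an $a$-phase. Thus, $p_m-p_1\le|Y|$, and the path has length at most $K$. So all walks in $M_v$ are $(Y,K)$-sparse.

\smallskip\noindent\emph{Point 2.}
Let $W_v$ consist of all walks from $v$ that are suffixes of walks in $\bigcup_{v'}M_{v'}$. Then $M_v\subseteq W_v$, and Points~1 and~2 hold. It remains to find witnesses. Let $w\in W_v$ with $w_0w\in M_{v'}$, and let $e=(\last(w),\Sigma,u)\in F$. Take a witness $z\in M_{v'}$ for $w_0w$ and $e$.

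If $z=w_0w'$, then $w'\in W_v$ is a witness for $w$ and $e$. Otherwise, the tree path from $w_0w$ to $z$ passes through $w_0$, so $we$ is a $\Sigma$-walk. Starting from $\eps_v$ and taking witnesses in $M_v$ for the successive imports of $we$, we reach a $w'\in M_v$ with $\last(w')=u$ and $w'\approx_\Sigma\eps_v\approx_\Sigma w$.
\end{proof}

\section{Proofs for Section~\ref{sect:tame}}

Theorem~\ref{thm:compile} follows from the next two lemmas. Together, they show $\T_o^\infty|_\Gamma\subseteq\T^*|_\Gamma\subseteq\T_o^{m}|_\Gamma$ for an exponentially bounded $m$ that does not depend on $o$.

\begin{lemma}
Every model $\J$ of $\T^*$ is a model of $\T_o^\infty$.
\end{lemma}

\begin{proof}
For $x\in P_v^\J$ and $e=(v,\Sigma,u)$, choose an $s_e$-successor $x\cdot e\in P_u^\J$. By iteration, this defines $x\cdot w$ for all walks $w$ from $v$. We write $x\cdot w\Vdash C$ for $x\cdot w\in[\eps_{\last(w)},C]^\J$. By (A3) and induction on $w$,
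\begin{equation}
x\in[w,C]^\J\quad\text{iff}\quad x\cdot w\Vdash C\qquad\text{for all short $w$.}
\label{eq:shift}
\end{equation}

Define an interpretation $\I$ of $\Gamma$. Its elements are the pairs $(x,w)$ with $w$ a $(Y,K)$-sparse walk from some $v$ and $x\in P_v^\J$. Put $(x,w)\in A^\I$ iff $x\cdot w\Vdash A$. For a role name $r$, write $w=w_1w_2$ with $w_1=\tp_r(w)$. The $r$-successors of $(x,w)$ are the pairs $(y,w_2)$ with $y$ an $r_{\last(w_1)}$-successor of $x\cdot w_1$. They are elements of $\I$ by (A2).

\smallskip\noindent\emph{Claim 1.} For $C\in\mn{cl}$, we have $(x,w)\in C^\I$ iff $x\cdot w\Vdash C$.

\smallskip
The proof is by induction on $C$, and (A1) covers the Boolean cases. For $\exists r.C$, decompose $w$ as above. By sparseness, $w_2$ is a short $r$-walk. By~\eqref{eq:shift}, $x\cdot w\Vdash\exists r.C$ iff $x\cdot w_1\in[w_2,\exists r.C]^\J$. By (A2), this holds iff some $r_{\last(w_1)}$-successor $y$ of $x\cdot w_1$ is in $[w_2,C]^\J$. By~\eqref{eq:shift} and induction, the latter means $(y,w_2)\in C^\I$.

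\smallskip\noindent\emph{Claim 2.} If $(x,w)$ and $(x,w')$ are elements of $\I$ and $w\approx_S w'$, then $(x,w)\sim_S(x,w')$.

\smallskip
Prefixes of sparse walks are sparse. It thus suffices to show that, for each import $e$, the pairs $((x,w),(x,we))$ of elements of $\I$ form a $\Sigma_e$-bisimulation. They agree on the concept names in $\Sigma_e$ by (A3). For $r\in\Sigma_e$, we have $\tp_r(we)=\tp_r(w)$. So the $r$-successors of the two elements are the pairs $(y,w_2)$ and $(y,w_2e)$, for the same elements $y$.

\smallskip
Let $\I_u$ be the restriction of $\I$ to the pairs $(x,w)$ with $w\in\bigcup_v W_v$ and $\last(w)=u$. By Point~2 of Lemma~\ref{lem:sparse}, this set is closed under successors. By Claim~1 and (A1), $\I_u\models\T_u$. Since the $W_v$ are supports, Claim~2 shows that $(\I_u)_{u\in V}$ is a distributed model. Thus, $\I_o\models\T_o^\infty$.

As $P_o$ holds everywhere in $\J$, the pairs $(x,\eps_o)$ form a copy of the $\Gamma$-reduct of $\J$ inside $\I_o$, and this copy is closed under successors. Hence, $\J\models\T_o^\infty$.
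\end{proof}

\begin{lemma}
There is an $m\le 2^{O(|\mn{cl}|)}$, independent of $o$, such that every $\Gamma$-concept satisfiable w.r.t.\ $\T_o^m$ is satisfiable w.r.t.\ $\T^*$.
\end{lemma}

\begin{proof}
Write $X_v^n$ for $X(\T_v^n)$. An \emph{$n$-labelling at $v$} is a map $\lambda$ from the short walks from $v$ to $\U$ such that, whenever the walks involved are short,
\[
\lambda(w)\in X_{\last(w)}^{\,n+K-|w|}\qquad\text{and}\qquad\lambda(w)\sim_{\Sigma_e}\lambda(we).
\]
By Lemma~\ref{lem:can}(b), a map that satisfies these conditions on a non-empty prefix-closed set of short walks from $v$ extends to an $n$-labelling.

The \emph{profile} of $\lambda$ consists of $v$ and the set of all $(w,C)$ with $C\in\mn{cl}\cap\lambda(w)$. Every $(n+1)$-labelling is an $n$-labelling, so the set of profiles of $n$-labellings decreases with $n$. Hence, for some $n$ not exceeding the number of possible profiles, the $n$-labellings and the $(n+1)$-labellings have the same profiles. Fix this $n$, and put $m=n+K$.

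Let $\J$ have the $n$-labellings as its elements, and set
\begin{itemize}
\item $\lambda\in P_v^\J$ iff $\lambda$ is at $v$;
\item $\lambda\in[w,C]^\J$ iff $\lambda(w)$ is defined and contains $C$;
\item $(\lambda,\lambda')\in r_v^\J$ iff both are at $v$ and $(\lambda(w),\lambda'(w))\in r^\U$ for all short $r$-walks $w$ from $v$;
\item $(\lambda,\lambda')\in s_e^\J$, for $e=(v,\Sigma,u)$, iff $\lambda$ is at $v$, $\lambda'$ is at $u$, and $\mn{cl}\cap\lambda(ew)=\mn{cl}\cap\lambda'(w)$ for all short $ew$.
\end{itemize}
Only the existential requirements in (A2) and (A3) are not immediate.

For (A2), let $\lambda$ be at $v$, let $w$ be a short $r$-walk from $v$, and let $d$ be an $r$-successor of $\lambda(w)$. Put $\lambda'(w)=d$. The short $r$-walks from $v$ form a tree. Moving outwards from $w$ in this tree, use the bisimulations to choose an $r$-successor $\lambda'(z)$ of each $\lambda(z)$ such that $\lambda'(z)\sim_{\Sigma_e}\lambda'(ze)$ along all its edges. By Lemma~\ref{lem:can}(a), these elements lie in the required sets. So $\lambda'$ extends to an $r_v$-successor of $\lambda$ with $\lambda'(w)=d$. The case $w=\eps_o$ also shows that relating each $\lambda$ at $o$ to $\lambda(\eps_o)$ gives a $\Gamma$-bisimulation.

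For (A3), let $\lambda$ be at $v$ and $e=(v,\Sigma,u)$. Choose an $(n+1)$-labelling $\lambda^+$ with the same profile. The map $w\mapsto\lambda^+(ew)$, defined for $|w|<K$, extends to an $n$-labelling at $u$. This is an $s_e$-successor of $\lambda$.

Now let $C$ be satisfiable w.r.t.\ $\T_o^m$. Choose $\lambda_0$ at $o$ with $C\in\lambda_0(\eps_o)$. Then $\lambda_0\in C^\J$. It remains to satisfy $\top\sqsubseteq P_o$. For the symbols that belong to $o$, give each labelling not at $o$ the same concept names and successors as $\lambda_0$. This changes no symbol of a peer $v$ at a labelling at $v$. The concepts in (A1)--(A3) for $v$ inspect only symbols of $v$ at the element itself and, at a successor that is a labelling at $u$, only symbols of $u$. So the result is a model of $\T^*$, and $\lambda_0$ still satisfies $C$.
\end{proof}

\section{Proofs for Section~\ref{sect:wild}}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
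Let $E_r$ be unbounded. Choose a maximal set $S\ni r$ of symbols of $\Arch$ such that $E_S$ is unbounded. Let $Y$ consist of the remaining symbols of $\Arch$, and let $F=\{e\in E\mid S\subsetneq\Sigma_e\}$.

The set $F$ is unbounded. Suppose otherwise, and let $U_u$ be a finite $F$-support of each $u$. Given $v$, choose an $S$-walk $z_u$ from $v$ to each $u$ that can be reached by one, with $z_v=\eps_v$. Then $\bigcup_u z_uU_u$ is a finite $E_S$-support of $v$, as the walks $z_u$ are witnesses for the imports with signature exactly $S$. This contradicts the choice of $S$.

Fix a peer $o$ without a finite $F$-support. Note that $F$ and $Y$ are non-empty. For $a\in Y$, the set $F\cap E_a=E_{S\cup\{a\}}$ is bounded by maximality. Lemma~\ref{lem:sparse} thus gives a $K$ and an $F$-support $W$ of $o$ that consists of $(Y,K)$-sparse walks.

\smallskip\noindent\emph{Records.}
Fix a deterministic Turing machine $\TM$ such that the set of configurations from which it halts is r.e.-complete. Configurations are finite words, and a step $c\vdash c'$ changes their length by at most one.

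For a walk $w$ and a configuration $c$, define the \emph{code} $\langle w,c\rangle\in\{0,1\}^\omega$ as follows. Write $w$ and $c$ on two tracks, padded with blanks. Replace each pair of letters with a binary block of fixed length, using zeros for the pair of blanks. Insert a $0$ before every bit, and put $11$ in front. A code ends in $0^\omega$ and contains $11$ only at its start.

Let $S'=S\setminus\{r\}$ and $Z=Y\cup S'$. A \emph{trace} is an $\omega$-word $\alpha$ over the alphabet $2^Z$, also viewed as a family of words $\alpha_a\in\{0,1\}^\omega$ for $a\in Z$. Let $w$ be a $(Y,K)$-sparse walk over $F$ from $o$, and let $\ell=\max\{0,|w|-K\}$. A trace $\alpha$ is a \emph{record for $w$} if there is a computation $c_\ell\vdash\dots\vdash c_{|w|}$ with
\[
\alpha_a=1^\omega\ \text{ for }a\in S',\qquad
\alpha_a=\langle\tp_a(w),\,c_{|\tp_a(w)|}\rangle\ \text{ for }a\in Y.
\]
Sparseness ensures $|\tp_a(w)|\ge\ell$.

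Let $R_u$ be the set of records for walks that end in $u$. This set is $\omega$-regular. An automaton guesses the numbers $|w|-|\tp_a(w)|\le K$, guesses $w$ and the at most $K+1$ configurations on additional tracks, and compares all tracks synchronously. Let $\overline{R_u}$ be the set of traces all of whose finite prefixes extend to members of $R_u$. Then
\begin{equation}
\text{if $\alpha\in\overline{R_u}$ and $\alpha_a$ is a code for some $a\in Y$, then $\alpha\in R_u$.}
\label{eq:closed}
\end{equation}
Indeed, all records that share a sufficiently long prefix with $\alpha$ have the component $\alpha_a$. There are only finitely many such records, since $\alpha_a$ bounds the lengths of $w$ and of the configurations. One of them must be $\alpha$.

\smallskip\noindent\emph{The network.}
Call $\alpha$ \emph{alert} if $\alpha_a$ starts with $1$ for all $a\in S'$ and with $11$ for some $a\in Y$. Let $L_u$ consist of $\overline{R_u}$ and all traces that are not alert. This language is non-empty, $\omega$-regular, and topologically closed. So there is a deterministic finite automaton, with transition function $\delta$, initial state $q_0$, and a sink $q_\bot\ne q_0$, whose run avoids $q_\bot$ exactly on the traces in $L_u$.

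For $a\in Z$, let $\hat a$ be $a$ if $a$ is a concept name, and $\exists a.\top$ otherwise. For a letter $\sigma\subseteq Z$, let $\hat\sigma$ be the conjunction of all $\hat a$ with $a\in\sigma$ and all $\neg\hat a$ with $a\in Z\setminus\sigma$. In this way, each infinite $r$-path in an interpretation has a trace. Using fresh concept names $Q_q$, let $\T_u$ consist of
\[
\top\sqsubseteq Q_{q_0},\qquad Q_q\sqcap\hat\sigma\sqsubseteq\forall r.Q_{\delta(q,\sigma)},\qquad Q_{q_\bot}\sqsubseteq\bot,
\]
for all states $q$ and letters $\sigma$. In a model of $\T_u$, all infinite $r$-paths have their trace in $L_u$. Let $\sigma_0$ be the letter $S'$, and add $\mn{Pad}\sqsubseteq\hat\sigma_0\sqcap\exists r.\mn{Pad}$ to $\T_o$, with $\mn{Pad}$ fresh.

For a configuration $c$, the record for $\eps_o$ with $c_0=c$ has the form $\sigma_1\cdots\sigma_k\sigma_0^\omega$. Put
\[
C_c=\hat\sigma_1\sqcap\exists r.(\hat\sigma_2\sqcap\cdots\exists r.(\hat\sigma_k\sqcap\exists r.\mn{Pad})\cdots).
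\]

\noindent\emph{Claim.} $\T_o^\infty\models C_c\sqsubseteq\bot$ iff $\TM$ halts from $c$.

\smallskip
Let $\TM$ halt from $c$ after $h$ steps, and suppose that $C_c^{\I_o}\ne\emptyset$ in a distributed model. Call a code $\langle z,c'\rangle$ \emph{timely} if $\TM$ halts from $c'$ after exactly $h-|z|$ steps. As $\TM$ is deterministic, if one code in a record is timely, then all are. Let $W'$ be the set of walks $w$ that have a record with timely codes which is the trace of an infinite $r$-path in $\I_{\last(w)}$. All walks in $W'$ have length at most $h+K$, and $\eps_o\in W'$ by the choice of $C_c$.

Let $w\in W'$, with such a record $\alpha$, and let $e=(\last(w),\Sigma,u)\in F$. Since $r\in\Sigma$, a $\Sigma$-bisimulation yields an infinite $r$-path in $\I_u$ whose trace $\beta$ agrees with $\alpha$ on $\Sigma\cap Z$. This set contains $S'$ and meets $Y$. So $\beta$ is alert, and hence $\beta\in\overline{R_u}$. By~\eqref{eq:closed}, $\beta$ is a record for some $w'$ that ends in $u$. It shares a code with $\alpha$, so $w'\in W'$. The shared codes give $\tp_a(w)=\tp_a(w')$ for $a\in\Sigma\cap Y$, and for $a\in S$ both sides are $\eps_o$. Thus, $w\approx_\Sigma w'$. This makes $W'$ a finite $F$-support of $o$, a contradiction.

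Conversely, let $c=c_0\vdash c_1\vdash\cdots$ be infinite. For $w\in W$, let $\alpha^w$ be the record for $w$ built from this computation. The elements of $\I_u$ are
\begin{enumerate}
\item[(a)] all suffixes of the traces $\alpha^w$ with $w\in W$ and $\last(w)=u$;
\item[(b)] the trace $\sigma_0^\omega$ and all traces $\alpha$ with $\alpha_a=0^\omega$ for some $a\in S'$;
\item[(c)] all letters $\sigma\subseteq Z$.
\end{enumerate}
The only $r$-successor of a trace is its tail, and letters have no $r$-successors. Among the concept names in $Z$, an element with first letter $\sigma$ satisfies those in $\sigma$. For a role name $a\in Z$, it has the letter $\emptyset$ as its only $a$-successor if $a\in\sigma$, and no $a$-successor otherwise. The name $Q_q$ holds at the traces on which the run from $q$ avoids $q_\bot$, and also at all letters if $q\ne q_\bot$. The name $\mn{Pad}$ holds only at $\sigma_0^\omega$. The only alert traces in $\I_u$ are the $\alpha^w$ themselves. So all its traces are in $L_u$, and $\I_u\models\T_u$.

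Consider an import $(v,\Sigma,u)$. Traces that agree on $\Sigma\cap Z$ are $\Sigma$-bisimilar, and the elements of kinds (b) and (c) occur at all peers. A suffix $\alpha$ of $\alpha^w$ in $\I_v$ is $\Sigma$-bisimilar to the following element of $\I_u$:
\begin{itemize}
\item if $r\notin\Sigma$, the first letter of $\alpha$;
\item if some $a\in S'$ is not in $\Sigma$, the result of replacing $\alpha_a$ with $0^\omega$;
\item if $\Sigma=S$, the trace $\sigma_0^\omega$;
\item if $\Sigma\supsetneq S$, the corresponding suffix of $\alpha^{w'}$, where $w'\in W$ is a witness for $w$ and this import.
\end{itemize}
We have thus built a distributed model, and $\alpha^{\eps_o}\in C_c^{\I_o}$. By Lemma~\ref{lem:dist}, the claim follows.

\smallskip\noindent\emph{Consequences.}
By the claim, the set of consequences of $\T_o^\infty$ is r.e.-complete. For each $n$, consider the network with peers $(v,i)$ for $0\le i\le n$, TBox $\T_v$ at $(v,i)$, and imports $((v,i+1),\Sigma,(u,i))$ for $(v,\Sigma,u)\in E$. Its limit theory at $(o,n)$ is $\T_o^n$. It has no cycles, so $\T_o^n$ has a decidable set of consequences by Theorem~\ref{thm:compile}. Hence, $\T_o^n$ is not equivalent to $\T_o^\infty$.

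For interpolant existence, take fresh $A,B,s$, and add $A\sqsubseteq C_c\sqcap B$ and $B\sqsubseteq\exists s.B$ to $\T_o$. An interpretation $\mathcal H$ of $\{A,B,s\}$ can be added disjointly to $\I_o$ by giving all its elements the old concept names and successors of one fixed old element. This preserves the conditions on imports.

If $\TM$ halts from $c$, then $A\sqsubseteq\bot$ is entailed. The elements of kinds (b) and (c) form a distributed model, to which any $\mathcal H$ with $A$ and $B$ empty can be added. So $\{A\sqsubseteq\bot\}$ is a uniform $\{A,s\}$-interpolant. If $\TM$ does not halt from $c$, then any model of $\T=\{A\sqsubseteq B,\ B\sqsubseteq\exists s.B\}$ can be added, using $\alpha^{\eps_o}$ as the fixed element. The limit theory at $o$ then has the same $\{A,s\}$-consequences as $\T$, and by Theorem~\ref{thm:lw} it has no uniform $\{A,s\}$-interpolant.
\end{proof}

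\begin{proof}[Proof of Theorem~\ref{thm:re}]
We noted in Section~\ref{sect:prelim} that $\T_o^\infty|_\Sigma$ is r.e. Conversely, let $\Theta$ be r.e., and let $D_0,D_1,\dots$ be a computable enumeration of the $\Sigma$-concepts. Let $L$ be the set of $\omega$-words $x$ over the alphabet $\Lambda=2^{\Sigma\cup\{*\}}$ such that, for all $i,j,k$:
\begin{itemize}
\item if $D_i=\top$, then $*\in x_i$;
\item if $D_i$ is a concept name $A$, then $*\in x_i$ iff $A\in x_i$;
\item if $D_i=\neg D_j$, then $*\in x_i$ iff $*\notin x_j$;
\item if $D_i=D_j\sqcap D_k$, then $*\in x_i$ iff $*\in x_j\cap x_k$;
\item if $D_i=\exists r.D_j$, then $*\in x_i$ iff $r\in x_j$;
\item if $D_i\sqsubseteq D_j\in\Theta$ and $*\in x_i$, then $*\in x_j$.
\end{itemize}
There is a Turing machine that, started with $x$ on its tape, halts iff $x\notin L$. We apply the standard encoding of computations by tilings with an origin constraint \cite{BGG}, in which the rows are the successive configurations. It gives a finite set $\Omega$ of tiles, a set $\Omega_0\subseteq\Omega$, relations $\mn{Hor},\mn{Ver}\subseteq\Omega\times\Omega$, and a map $\pi:\Omega\to\Lambda$ such that $x\in L$ iff there is a $\tau:\mathbb N\times\mathbb N\to\Omega$ with $\tau(0,0)\in\Omega_0$ and, for all $i,j$,
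\[
\pi(\tau(i,0))=x_i,\quad(\tau(i,j),\tau(i+1,j))\in\mn{Hor},\quad(\tau(i,j),\tau(i,j+1))\in\mn{Ver}.
\]

Take a fresh role name $s$, fresh concept names $\mn{Init}$ and $\mn{Main}$, and two sets $\Omega^k=\{t^k\mid t\in\Omega\}$ of fresh concept names, for $k=1,2$. Write $\bar k=3-k$, and let $O^k$ be the disjunction of all $t^k$ with $*\in\pi(t)$. The peers are $o,1,2$, and the imports are
\[
(o,\ \Sigma\cup\{\mn{Init}\},\ 1)\qquad\text{and}\qquad(k,\ \Sigma\cup\{s,\mn{Main}\}\cup\Omega^{\bar k},\ \bar k)\quad\text{for }k=1,2.
\]
Let $\T_o=\{\top\sqsubseteq\mn{Init}\}$. For $k=1,2$, the TBox $\T_k$ expresses the following:
\begin{itemize}
\item every element satisfies exactly one $t^k\in\Omega^k$ and exactly one $p^{\bar k}\in\Omega^{\bar k}$, and $(t,p)\in\mn{Hor}$;
\item $\top\sqsubseteq\exists s.\top$ and $t^k\sqsubseteq\forall s.\bigsqcup_{(t,p)\in\mn{Ver}}p^k$, for all $t\in\Omega$;
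\item for all $A,r\in\Sigma$, an element of $\mn{Main}\sqcap t^k$ satisfies $A$ iff $A\in\pi(t)$, and satisfies $\exists r.O^k$ iff $r\in\pi(t)$.
\end{itemize}
In addition, $\T_1$ contains $\mn{Init}\sqsubseteq\mn{Main}\sqcap\bigsqcup_{t\in\Omega_0}t^1$. By Lemma~\ref{lem:dist}, it suffices to show that the $\Sigma$-reducts of the components $\I_o$ of distributed models are exactly the models of $\Theta$.

Let $\I\models\Theta$. For $d\in\Delta^\I$, let $x_i$ contain the concept names from $\Sigma$ that hold at $d$, the role names $r\in\Sigma$ with $d\in(\exists r.D_i)^\I$, and $*$ iff $d\in D_i^\I$. Then $x\in L$; let $\tau_d$ be a tiling for it.

For $i\ge0$, put $k(i)=1$ if $i$ is even and $k(i)=2$ otherwise. Let $\J_i$ have the domain $\Delta^\I\times\mathbb N$. The name $\mn{Main}$ holds on $\Delta^\I\times\{0\}$, which carries a copy of $\I$, and $s$ leads from $(d,j)$ to $(d,j+1)$. The element $(d,j)$ satisfies $\tau_d(i,j)^{k(i)}$ and $\tau_d(i+1,j)^{k(i+1)}$. The name $\mn{Init}$ coincides with $\mn{Main}$ in $\J_0$ and is empty in all other $\J_i$. Let $\I_k$ be the disjoint union of the $\J_i$ with $k(i)=k$, and let $\I_o$ be $\I$ with $\mn{Init}$ true everywhere. The map $d\mapsto(d,0)$ into $\J_0$ and the identity maps from $\J_i$ to $\J_{i+1}$ are the bisimulations required for a distributed model.

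Conversely, take any distributed model. A \emph{thread} is a sequence $\vec d=d_0,d_1,\dots$ with $d_i$ in $\I_{k(i)}$ such that $d_i$ and $d_{i+1}$ are bisimilar for the signature imported by $k(i)$. Every element of $\I_1$ starts a thread. For a role name $r\in\Sigma\cup\{s\}$, a thread $\vec d'$ is an \emph{$r$-successor} of $\vec d$ if each $d'_i$ is an $r$-successor of $d_i$. Using the bisimulations in both directions, we see that
\begin{equation}
\text{every $r$-successor of any $d_i$ is the $i$-th member of an $r$-successor of $\vec d$.}
\label{eq:thread}
\end{equation}
Let $t_i(\vec d)$ be the tile $t$ such that $d_i$ satisfies $t^{k(i)}$, and put $x_i(\vec d)=\pi(t_i(\vec d))$. Then $(t_i(\vec d),t_{i+1}(\vec d))\in\mn{Hor}$.

Call $\vec d$ \emph{initial} if $d_0$ is $(\Sigma\cup\{\mn{Init}\})$-bisimilar to an element of $\I_o$. In this case, $d_0$ satisfies $\mn{Init}$, all $d_i$ satisfy $\mn{Main}$, and all $r$-successors of $\vec d$ with $r\in\Sigma$ are initial. By~\eqref{eq:thread}, $\vec d$ starts an infinite chain of $s$-successors. Their tiles are the rows of a tiling, so $x(\vec d)\in L$.

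We show by induction on the structure of $D_i$ that, for initial threads, $*\in x_i(\vec d)$ iff $d_0\in D_i^{\I_1}$. Concept names and Boolean operators are immediate. Let $D_i=\exists r.D_j$. Then $*\in x_i(\vec d)$ iff $r\in x_j(\vec d)$, which holds iff $d_j$ has an $r$-successor in $O^{k(j)}$. By~\eqref{eq:thread}, this means that $*\in x_j(\vec d')$ for some $r$-successor $\vec d'$ of $\vec d$. By induction and~\eqref{eq:thread} again, it means that $d_0\in(\exists r.D_j)^{\I_1}$.

By the last condition in the definition of $L$, the first member of an initial thread satisfies $C\to D$ for all $C\sqsubseteq D\in\Theta$. Every element of $\I_o$ is $\Sigma$-bisimilar to such a member. Hence, $\I_o\models\Theta$.
\end{proof}

\end{document}
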